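# Optimal Quasi-Monte Carlo Sample Complexity for Generative Models with Piecewise Smooth Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrepancy-based inference replaces a generative model by $n$ simulated points. Niu, Meier and Briol showed that quasi-Monte Carlo inputs reduce the resulting error in maximum mean discrepancy to $n^{-1}$, up to logarithms. Their theorem needs a smooth generator, which excludes ReLU networks, and $s$ derivatives of the kernel in each argument, where $s$ is the input dimension. We prove that a randomised lattice attains the faster rate $n^{-1-1/s}$ in probability for every continuous generator that is smooth on finitely many polytopes. This class contains all ReLU networks, and any number $r>s/2+1$ of derivatives suffices. For general $r$ the exponent is $\min\{1+1/s,\,1/2+r/s\}$, and no algorithm based on evaluations of the generator has a better exponent over the class. The choice of points matters: a low-discrepancy point set can have an error of order $n^{-2/s}$ for a fixed ReLU network. The upper bounds extend to the Sinkhorn divergence and, with weights and logarithmic factors, to Gaussian inputs.

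## 1 Introduction

Many statistical models can be simulated but have no usable likelihood. Such a model $\mathbb P_\theta$ is the law of $G_\theta(u)$, where $u$ is uniform on $[0,1]^s$ and $G_\theta:[0,1]^s\to\mathbb R^d$ is the generator. Minimum distance estimation and approximate Bayesian computation both compare the data with the empirical measure $\mathbb P_\theta^n$ of $n$ simulations. Their cost therefore depends on how quickly $\mathbb P^n_\theta$ approaches $\mathbb P_\theta$.

With independent inputs, the maximum mean discrepancy (MMD) between these two measures is of order $n^{-1/2}$. The main theorem of Niu, Meier and Briol [18] improves this to $O(n^{-1}(\log n)^{\alpha_s})$ for quasi-Monte Carlo (QMC) inputs. Its proof follows Basu and Owen [3] in bounding the Hardy–Krause variation of $f\circ G_\theta$ for each test function $f$. As noted in [18], ReLU networks do not meet the required smoothness. Even one ReLU unit can have infinite variation when $s\ge3$ [21].

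Faster rates are known when mixed derivatives are available. Scrambled nets attain $n^{-3/2}$ up to logarithms [20], a fact applied to smooth neural generators in [12]. Recent lattice bounds for networks also use smooth activations [6]. The extension to weak mixed derivatives in [16] admits axis-parallel kinks, but it treats the oblique kink $(\sum_j u_j-1)_+^a$ only for $a>s-1$. Coreset methods such as [14] shrink a sample after it has been simulated, so they save no evaluations of the generator.

We know of two approaches that apply to kinks in general position. The first uses isotropic Sobolev smoothness $\alpha$, for which randomised rules attain $n^{-1/2-\alpha/s}$ [1, 23]. A kink only has smoothness $\alpha<3/2$, so the exponent stays below $1/2+3/(2s)$. The second is the closest to our work. Colzani, Gigante and Travaglini [5, Theorem 4] found lattices with discrepancy $O(n^{-1}(\log n)^s)$ for polytopes with prescribed facet directions. Together with the Koksma–Hlawka inequality of [4], this gives the same rate for integrands that are smooth on such polytopes.

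This paper determines the optimal exponent, which is $1+1/s$. It exceeds both of the exponents above for every $s\ge2$. Theorem 1 attains it with equally weighted points that do not depend on the generator or the kernel, and with constants that do not depend on the shapes of the polytopes. Theorem 2 gives the matching lower bound for all adaptive randomised algorithms. Theorem 3 shows that the conclusion of [18] is false for ReLU networks if the points are only assumed to have small star discrepancy.

Section 2 recalls the discrepancies and the theorem of [18]. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Discrepancies for Inference

**Maximum Mean Discrepancy.** Let $k$ be a bounded continuous kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H_k$ and feature map $\Phi(x)=k(\cdot,x)$. Then
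$$
\mathrm{MMD}(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathcal H_k}\le1}\Big|\int f\,d(\mathbb P-\mathbb Q)\Big|=\Big\|\int\Phi\,d(\mathbb P-\mathbb Q)\Big\|_{\mathcal H_k}.\tag{1}
$$

**Sinkhorn Divergence.** Fix a symmetric cost $c$ and $\lambda>0$. Let $\bar W_\lambda(\mathbb P,\mathbb Q)$ be the minimum of $\int c\,d\pi+\lambda\,\mathrm{KL}(\pi\,\|\,\mathbb P\otimes\mathbb Q)$ over couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. The Sinkhorn divergence is
$$
S_\lambda(\mathbb P,\mathbb Q)=\bar W_\lambda(\mathbb P,\mathbb Q)-\tfrac12\bar W_\lambda(\mathbb P,\mathbb P)-\tfrac12\bar W_\lambda(\mathbb Q,\mathbb Q).
$$

### 2.2 Quasi-Monte Carlo for Smooth Generators

Given $u_1,\dots,u_n\in[0,1]^s$, put $\mathbb P^n_\theta=\frac1n\sum_i\delta_{G_\theta(u_i)}$. The star discrepancy $D^*$ is the supremum, over boxes $[0,v)$, of the absolute difference between the volume of the box and the proportion of points in it. We write $k\in\mathcal C^{r,r}$ if $\partial^{\alpha,\alpha}k$ exists and is continuous for all $|\alpha|\le r$. Our point of comparison is the following result.

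**Proposition 1** (Theorem 1 in [18], simplified). *Let $k\in\mathcal C^{s,s}$, with $\partial^{\alpha,\alpha}k(x,x)$ bounded for $|\alpha|\le s$. Let $\partial^\alpha G_\theta$ be continuous on $[0,1]^s$ for all $\alpha\in\{0,1\}^s$. If $D^*=O(n^{-1}(\log n)^{\alpha_s})$, then*
$$\mathrm{MMD}(\mathbb P_\theta,\mathbb P^n_\theta)=O(n^{-1}(\log n)^{\alpha_s}).$$

## 3 Sample Complexity with Randomised Lattices

**Notation.** Throughout, $s\ge2$ and $r\ge1$ are integers, and
$$
\gamma=\min\Big\{1+\frac1s,\ \frac12+\frac rs\Big\}.
$$
We write $|\cdot|$ for the Euclidean norm of a vector and for the order of a multi-index. We also put $\mathbf 1=(1,\dots,1)$, $e(t)=\exp(2\pi\mathrm it)$ and $\rho(\xi)=\prod_j\max(1,|\xi_j|)$.

### 3.1 The Point Set

Let $n$ be prime. Let $E_n$ be the union of two sets of nonzero vectors in $\mathbb Z^s$: the $\lfloor n/4\rfloor$ with smallest $|\xi|$, and the $\lfloor n/4\rfloor$ with smallest $\rho(\xi)$. Ties are broken arbitrarily. Put
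$$
Z_n=\{z\in\{0,\dots,n-1\}^s:\ \xi\cdot z\not\equiv0\pmod n\text{ for all }\xi\in E_n\}.
$$
No element of $E_n$ lies in $n\mathbb Z^s$, because there are at least $n-1$ nonzero vectors with $|\xi|<n$ and $\rho(\xi)<n$. Each element therefore excludes a fraction $1/n$ of the vectors $z$, and $|Z_n|\ge n^s/2$. Once $E_n$ is listed, rejection sampling draws from $Z_n$ at expected cost $O(sn)$.

Define the tent map $\tau:\mathbb R^s\to[0,1]^s$ by $\tau(v)_j=2\operatorname{dist}(v_j,\mathbb Z)$. Draw $z$ uniformly from $Z_n$ and $\sigma,\varepsilon_1,\dots,\varepsilon_n$ uniformly from $[0,1]^s$, all independently. Our points are
$$
u_i=\tau\Big(\frac{iz+\varepsilon_i}{n}+\sigma\Big),\qquad i=1,\dots,n.\tag{2}
$$
Each $u_i$ is uniform on the cube.

The ingredients of (2) are known. Drawing $z$ from a large set of good vectors goes back to Bakhvalov [2] and was developed in [15]. The tent map was applied to lattices by Hickernell [11]. Shifted and jittered lattices were studied by Wnuk and Gnewuch [24].

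### 3.2 Technical Assumptions

**Assumption 1.** The integer $n$ is prime and the points are given by (2).

**Assumption 2.** The generator belongs to the class $\mathcal G(r,N,L)$ of continuous maps $G:[0,1]^s\to\mathbb R^d$ with the following property. The cube is a union of at most $N$ closed $s$-dimensional simplices with disjoint interiors. On each simplex $\Delta$, the map $G$ agrees with some $G_\Delta\in\mathcal C^r(\mathbb R^s;\mathbb R^d)$ satisfying $|\partial^\alpha G_\Delta|\le L$ for $1\le|\alpha|\le r$.

**Assumption 3.** The kernel satisfies $k\in\mathcal C^{r,r}$ and $\sup_x\partial^{\alpha,\alpha}k(x,x)\le C_k$ for $|\alpha|\le r$.

Polytopes can be triangulated, so Assumption 2 covers any finite partition into polytopes. The simplices may be arbitrarily thin and arbitrarily oriented, and the user need not know them. Assumption 3 is the kernel condition of Proposition 1 with $r$ in place of $s$.

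### 3.3 Sample Complexity for the Maximum Mean Discrepancy

**Theorem 1.** *Suppose Assumptions 1–3 hold with $r\ne s/2+1$. There is a constant $C$, depending only on $s,d,r,L$ and $C_k$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{MMD}(\mathbb P_\theta,\mathbb P^n_\theta)\le C\,\frac N\delta\Big(\log\frac{2N}\delta\Big)^{s-1}n^{-\gamma}.\tag{3}
$$
*Moreover,*
$$
\mathbb E\,\mathrm{MMD}(\mathbb P_\theta,\mathbb P^n_\theta)\le C\,N(\log n)^{s-1}\,n^{-\gamma}.\tag{4}
$$
*In particular, the rate is $n^{-1-1/s}$ whenever $r>s/2+1$. If $r=s/2+1$, both bounds hold with an extra factor $(\log n)^s$.*

The proof is in Appendices B.1 and B.2, and its idea is as follows. The Fourier coefficients of the indicator of a simplex are summable up to logarithms, and a random lattice aliases each frequency with probability about $1/n$. This is the mechanism behind the rate $n^{-1}$ in [5]. For a continuous integrand, the coefficient at $\xi$ is smaller than that of the gradient by a factor $|\xi|$. Our lattice aliases no frequency much below $n^{1/s}$, which gains a further $n^{-1/s}$. A local Parseval argument then lowers the required smoothness to $r>s/2+1$. Finally, we remove the logarithms by discarding blocks of frequencies that are unlikely to be aliased.

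Proposition 1 is a deterministic statement, and Theorem 1 has an almost sure counterpart. Let $r\ne s/2+1$, take primes $n_j\in[2^j,2^{j+1}]$, and put $\delta_j=j^{-2}$. The Borel–Cantelli lemma gives the rate $O(n^{-\gamma}(\log n)^3)$ along this sequence with probability one.

A median rule gives a mean square bound with no logarithm of $n$. We use the metric version described in [13]; for medians of lattice rules see [9]. Draw five independent copies of $\mathbb P_\theta^n$. For each copy, compute the median of its MMD distances to all five. Let $\tilde{\mathbb P}^n_\theta$ be a copy for which this median is smallest.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $r\neq s/2+1$. Then (3) and (4) also bound $\sup_{\mathbb Q}|\mathrm{MMD}(\mathbb P_\theta,\mathbb Q)-\mathrm{MMD}(\mathbb P^n_\theta,\mathbb Q)|$. Furthermore,*
$$
\big(\mathbb E\,\mathrm{MMD}^2(\mathbb P_\theta,\tilde{\mathbb P}^n_\theta)\big)^{1/2}\le C\,N(\log 2N)^{s-1}\,n^{-\gamma}.
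$$

The generators of Proposition 1 need only have mixed first derivatives, so Assumption 2 with large $r$ does not contain them all. The same points improve the rate for these generators too.

**Proposition 2.** *Let $k$ and $G_\theta$ be as in Proposition 1, and suppose Assumption 1 holds. Then*
$$\big(\mathbb E\,\mathrm{MMD}^2(\mathbb P_\theta,\mathbb P^n_\theta)\big)^{1/2}=O(n^{-3/2}(\log n)^{s-1}).$$

This exponent is not new, and the proof is the standard one from [2, 15]. We include it to show that a single point set serves both classes.

### 3.4 Lower Bounds

By an *algorithm with $n$ evaluations* we mean a measurable procedure that evaluates the generator at no more than $n$ points and returns a probability measure $\hat{\mathbb P}$. It may be randomised and adaptive. Its output may be weighted, and need not be supported on the simulated points.

**Theorem 2.** *Suppose Assumption 3 holds, $\mathcal H_k$ contains a nonconstant function, and $L>0$. There are $N_s$, depending only on $s$, and $c_0>0$, independent of $n$, with the following property. For every $n\ge1$ and every algorithm with $n$ evaluations, some $G_\theta\in\mathcal G(r,N_s,L)$ satisfies*
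$$
\Pr\big(\mathrm{MMD}(\mathbb P_\theta,\hat{\mathbb P})\ge c_0n^{-\gamma}\big)\ge\tfrac14 .
$$
*If $r\ge s/2+1$, then $G_\theta$ can be taken to be a ReLU network with $2s+1$ hidden units.*

The proof, in Appendix B.3, uses Bakhvalov's bump functions [1]. Related lower bounds for networks appear in [10]. Together with Corollary 1, the theorem shows that the minimax root mean square error over $\mathcal G(r,N,L)$ has exact order $n^{-\gamma}$ for each fixed $N\ge N_s$ and $r\ne s/2+1$.

The next result explains why Assumption 1 specifies the points.

**Theorem 3.** *Let $s\ge3$. Suppose Assumption 3 holds with $r=2$ and $\mathcal H_k$ contains a nonconstant function. There is a fixed ReLU network $G_\theta$, with one hidden layer of $2s$ units, for which the following holds. For infinitely many $n$ there are $n$-point sets with*
$$
D^*\le Cn^{-1}(\log n)^s\qquad\text{and}\qquad \mathrm{MMD}(\mathbb P_\theta,\mathbb P_\theta^n)\ge c_0n^{-2/s},
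$$
*where $C$ and $c_0>0$ do not depend on $n$.*

The proof is in Appendix B.4. Proposition 1 therefore cannot be extended to ReLU networks as it stands. For $s\ge5$, these QMC points converge more slowly than independent ones.

### 3.5 Sample Complexity for the Sinkhorn Divergence

Theorem 3 of [18] gives the rate of Proposition 1 for the Sinkhorn divergence on a compact set, again for smooth generators. The improvement carries over.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $c\in\mathcal C^\infty(\mathbb R^d\times\mathbb R^d)$, and $G_\theta$ takes values in a compact set $\mathcal X$. Then the bounds of Theorem 1 hold for*
$$
\sup_{\mathbb Q\in\mathcal P(\mathcal X)}\big|S_\lambda(\mathbb P_\theta,\mathbb Q)-S_\lambda(\mathbb P^n_\theta,\mathbb Q)\big|,
$$
*with $C$ depending only on $s,d,r,L,\mathcal X,c$ and $\lambda$.*

The proof, in Appendix B.5, reduces the claim to Theorem 1 by the argument of [8, 17].

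### 3.6 Sample Complexity with Gaussian Inputs

Neural generators often take Gaussian inputs. The inverse distribution function would bend their flat kinks, so we instead rescale the lattice and attach weights, as is done for smooth integrands in [19]. Put $T=2\sqrt{\log n}$ and $y_i=T(2u_i-\mathbf 1)$. Take weights $w_i\propto\exp(-|y_i|^2/2)$ that sum to one.

**Theorem 5.** *Suppose Assumptions 1 and 3 hold with $r\ne s/2+1$. Let $\mathbb P_\theta$ be the law of $G_\theta(Y)$, where $Y\sim\mathcal N(0,I_s)$ and $G_\theta:\mathbb R^s\to\mathbb R^d$ is continuous. Suppose $\mathbb R^s$ is a finite union of convex polyhedra with disjoint interiors, on each of which $G_\theta$ agrees with a map in $\mathcal C^r(\mathbb R^s;\mathbb R^d)$ whose derivatives up to order $r$ grow at most polynomially. Then*
$$
\mathbb E\,\mathrm{MMD}\Big(\mathbb P_\theta,\sum_{i=1}^n w_i\delta_{G_\theta(y_i)}\Big)=O\big(n^{-\gamma}(\log n)^{s-1+(s+r)/2}\big).
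$$

The proof is in Appendix B.6. The generator here may be unbounded as well as kinked.

## 4 Examples

The following examples are consequences of the theorems. We report no simulations.

**Generative Neural Networks.** A network built from affine maps, ReLU or leaky ReLU units and max-pooling is continuous and affine on finitely many polyhedra. It satisfies Assumption 2 for every $r$, also when followed by a logistic output layer. With a Gaussian kernel the rate is $n^{-1-1/s}$. The decoder studied in [18] has $s=2$, and replacing its softplus units by ReLU units gives the rate $n^{-3/2}$. This is the exponent that scrambled nets attain for the smooth network.

**Matérn Kernels.** A Matérn kernel with parameter $\nu$ satisfies Assumption 3 for every integer $r<\nu$. When $s=10$, Proposition 1 needs $\nu>10$ and a smooth generator. For a ReLU generator, Theorem 1 gives $n^{-1}$ as soon as $\nu>5$, and $n^{-1.1}$ as soon as $\nu>7$. It beats the Monte Carlo exponent for every $\nu>1$.

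## 5 Conclusion

For continuous generators that are sufficiently smooth on polytopes, the optimal MMD rate is $n^{-1-1/s}$, and one randomised lattice attains it.

The result has several limitations. The kinks must be flat. The bounds hold for each fixed $\theta$, and we do not claim them for the supremum over $\theta$. The constants grow quickly with $s$, and $N$ can be very large for a deep network. We have not determined the optimal dependence on $N$, nor whether a logarithm is needed at $r=s/2+1$. Optimality is proved only for the MMD with uniform inputs.

## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation: *J. Complexity* 31, 2015.

[2] N. S. Bakhvalov. An estimate of the mean remainder term in quadrature formulae. *USSR Comput. Math. Math. Phys.* 1, 1962.

[3] K. Basu and A. B. Owen. Transformations and Hardy–Krause variation. *SIAM J. Numer. Anal.* 54, 2016.

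[4] L. Brandolini, L. Colzani, G. Gigante and G. Travaglini. On the Koksma–Hlawka inequality. *J. Complexity* 29, 2013.

[5] L. Colzani, G. Gigante and G. Travaglini. Trigonometric approximation and a general form of the Erdős Turán inequality. *Trans. Amer. Math. Soc.* 363, 2011. Numbering as in arXiv:1001.0948.

[6] J. Dick, M. Feischl and F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.

[7] M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

[8] A. Genevay, L. Chizat, F. Bach, M. Cuturi and G. Peyré. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.

[9] T. Goda and P. L'Ecuyer. Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. *SIAM J. Sci. Comput.* 44, 2022.

[10] P. Grohs and F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746.

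[11] F. J. Hickernell. Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In *Monte Carlo and Quasi-Monte Carlo Methods 2000*. Springer, 2002.

[12] M. Hofert, A. Prasad and M. Zhu. Quasi-random sampling for multivariate distributions via generative neural networks. arXiv:1811.00683.

[13] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17, 2016.

[14] A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.

[15] P. Kritzer, F. Y. Kuo, D. Nuyens and M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory* 240, 2019.

[16] Y. Liu. Integrability of weak mixed first-order derivatives and convergence rates of scrambled digital nets. arXiv:2502.02266.

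[17] G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

[18] Z. Niu, J. Meier and F.-X. Briol. Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. arXiv:2106.11561.

[19] D. Nuyens and Y. Suzuki. Scaled lattice rules for integration on $\mathbb R^d$ achieving higher-order convergence with error analysis in terms of orthogonal projections onto periodic spaces. *Math. Comp.* 92, 2023.

[20] A. B. Owen. Scrambled net variance for integrals of smooth functions. *Ann. Statist.* 25, 1997.

[21] A. B. Owen. Multidimensional variation for quasi-Monte Carlo. In *Contemporary Multivariate Analysis and Design of Experiments*. World Scientific, 2005.

[22] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[23] M. Ullrich. A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.* 55, 2017.

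[24] M. Wnuk and M. Gnewuch. Note on pairwise negative dependence of randomized rank-1 lattices. arXiv:1903.02261.

# Appendix

## A Additional Background

We use three published facts.

**Lemma 1** (Lemma 4.34 in [22], iterated). *If $k\in\mathcal C^{r,r}$, then $\Phi\in\mathcal C^r(\mathbb R^d;\mathcal H_k)$ and $\|\partial^\alpha\Phi(x)\|^2=\partial^{\alpha,\alpha}k(x,x)$ for $|\alpha|\le r$. In particular, $\mathcal H_k\subset\mathcal C^r(\mathbb R^d)$.*

**Lemma 2** (Erdős–Turán–Koksma inequality; Theorem 1.21 in [7]). *For any $n$ points in $[0,1)^s$,*
$$
D^*\le C_s\Big(\frac1n+\sum_{0<\|\xi\|_\infty\le n}\frac1{\rho(\xi)}\Big|\frac1n\sum_{i}e(\xi\cdot u_i)\Big|\Big).
$$

**Lemma 3** (Duality; see [8]). *For probability measures $\mu,\nu$ on a compact set $\mathcal X$ and a continuous cost,*
$$
\bar W_\lambda(\mu,\nu)=\sup_{h\in\mathcal C(\mathcal X)}\Big\{\int h^\nu d\mu+\int h\,d\nu\Big\},\qquad h^\nu(x)=-\lambda\log\int \exp\Big(\frac{h(y)-c(x,y)}\lambda\Big)\nu(dy).
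$$

This is the usual dual problem after pointwise maximisation over the first potential.

## B Proofs of the Theoretical Results

### B.1 Preliminary Results

In this subsection, $C$ denotes constants that depend only on $s$ and $r$. Let $H$ be a separable Hilbert space, complexified when Fourier coefficients are taken. For $F:[0,1]^s\to H$, put
$$
\hat F(\xi)=\int_{[0,1]^s}F(v)e(-\xi\cdot v)\,dv,\qquad \mathcal E(F)=\frac1n\sum_{i=1}^nF(u_i)-\int_{[0,1]^s}F.
$$
The set of aliased frequencies is
$$
\Lambda_z=\{\xi\in\mathbb Z^s\setminus n\mathbb Z^s:\ \xi\cdot z\equiv0\pmod n\}.
$$

**Lemma 4.** *Under Assumption 1, the following hold.*

1. *$\Pr(\xi\in\Lambda_z)\le2/n$ for every $\xi\in\mathbb Z^s$.*
2. *Every $\xi\in\Lambda_z$ satisfies $|\xi|\ge n^{1/s}/6$ and $\rho(\xi)\ge n/(C(\log n)^{s-1})$.*
3. *If $F$ is $B$-Lipschitz, then*
$$\mathbb E\big[\|\mathcal E(F)\|^2\mid z\big]\le\sum_{\xi\in\Lambda_z}\|\widehat{F\circ\tau}(\xi)\|^2+4sB^2n^{-3}.$$

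*Proof.* (1) For $\xi\notin n\mathbb Z^s$, the congruence has $n^{s-1}$ solutions $z$, and $|Z_n|\ge n^s/2$.

(2) Since $\xi\notin E_n$, more than $n/4$ integer vectors have norm at most $|\xi|$. There are at most $(3|\xi|)^s$ such vectors, which gives the first bound. Similarly, more than $n/4$ vectors $\eta$ have $\rho(\eta)\le\rho(\xi)$. Their number is at most $C\rho(\xi)(1+\log\rho(\xi))^{s-1}$, which gives the second.

(3) The function $F\circ\tau$ is periodic and $2B$-Lipschitz, and it has the same integral as $F$. Put
$$\bar F(v)=\int_{[0,1]^s}F(\tau(v+\varepsilon/n))\,d\varepsilon.$$
Given $z$ and $\sigma$, the vectors $F(u_i)-\bar F(iz/n+\sigma)$ are independent and centred, with norm at most $2B\sqrt s/n$. Their average has second moment at most $4sB^2n^{-3}$. It is orthogonal to the remaining part of the error, which is $\frac1n\sum_i\bar F(iz/n+\sigma)-\int F$.

As a function of $\sigma$, this remaining part has Fourier coefficient
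$$\widehat{F\circ\tau}(\xi)\prod_{j=1}^s\int_0^1e(\xi_jt/n)\,dt$$
when $\xi\ne0$ and $\xi\cdot z\equiv0$, and zero otherwise. The product has modulus at most one and vanishes on $n\mathbb Z^s\setminus\{0\}$. Parseval's identity finishes the proof. ∎

A *flag* of a simplex $\Delta\subset\mathbb R^s$ is a chain of faces $\Delta_1\subset\dots\subset\Delta_s=\Delta$ with $\dim\Delta_j=j$. Let $\Pi_j$ be the orthogonal projection onto the linear space parallel to $\Delta_j$, and put
$$
W_\Delta(\zeta)=\max_{\text{flags}}\ \prod_{j=1}^s(1+|\Pi_j\zeta|)^{-1}.
$$
The number of flags depends only on $s$, and dilating $\Delta$ does not change $W_\Delta$. The next lemma is a version of [5, Lemma 16] with a smooth amplitude.

**Lemma 5.** *Let $a\in\mathcal C^\infty(\mathbb R^s;H)$ be supported in a ball of radius one. For every simplex $\Delta$, of any size, and every $\zeta\in\mathbb R^s$,*
$$
\Big\|\int_\Delta a(y)e(-\zeta\cdot y)\,dy\Big\|\le C\,W_\Delta(\zeta)\max_{|\alpha|\le s^2}\|\partial^\alpha a\|_\infty .
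$$

*Proof.* For a $j$-dimensional face $\Gamma$, let $I_\Gamma(a)$ be the corresponding integral over $\Gamma$. Define $W_\Gamma$ from the flags of $\Gamma$, with $j$ factors. We prove by induction on $j$ that
$$\|I_\Gamma(a)\|\le C\,W_\Gamma(\zeta)\max_{|\alpha|\le j^2}\|\partial^\alpha a\|_\infty.$$
For $j=0$, the integral is a point evaluation and $W_\Gamma=1$.

Let $j\ge1$, and let $\eta$ be the projection of $\zeta$ onto the space parallel to $\Gamma$. Then $W_\Gamma(\zeta)\ge(1+|\eta|)^{-j}$. The support of $a$ meets $\Gamma$ in a set of measure at most $2^j$. This settles the case $|\eta|\le1$.

If $|\eta|>1$, put $\omega=\eta/|\eta|$. The divergence theorem on $\Gamma$ gives
$$
I_\Gamma(a)=\frac1{2\pi\mathrm i|\eta|}\Big(I_\Gamma(\partial_\omega a)-\sum_{\Gamma'}(\omega\cdot\nu_{\Gamma'})I_{\Gamma'}(a)\Big),
$$
where $\Gamma'$ runs over the facets of $\Gamma$ and $\nu_{\Gamma'}$ is the outer unit normal. Applying this identity $j$ times yields
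$$
\|I_\Gamma(a)\|\le|\eta|^{-j}\|I_\Gamma(\partial_\omega^ja)\|+|\eta|^{-1}\sum_{l=0}^{j-1}\sum_{\Gamma'}\|I_{\Gamma'}(\partial^l_\omega a)\|.
$$
For the first term, use the support bound and $|\eta|^{-j}\le2^jW_\Gamma(\zeta)$. For the others, use the induction hypothesis, the inequality $|\eta|^{-1}W_{\Gamma'}(\zeta)\le2W_\Gamma(\zeta)$, and $l+(j-1)^2\le j^2$. ∎

For an integer $K\ge1$, the sets $Q_\zeta=K\zeta+\{0,\dots,K-1\}^s$ with $\zeta\in\mathbb Z^s$ partition $\mathbb Z^s$. The next lemma bounds the total energy in each of them.

**Lemma 6.** *Let $\Delta\subset[0,1]^s$ be a simplex. Let $g\in\mathcal C^\infty(\mathbb R^s;H)$ satisfy $\|\partial^\alpha g\|_\infty\le AK^{|\alpha|}$ for $|\alpha|\le s^2$. Then $h=g1_\Delta$ satisfies*
$$
\sum_{\xi\in Q_\zeta}\|\hat h(\xi)\|^2\le CA^2W_\Delta(\zeta)^2\qquad\text{for all }\zeta\in\mathbb Z^s.
$$

*Proof.* Fix a smooth probability density $\psi$ supported in $\{|y|\le1/(6\sqrt s)\}$. Its Fourier transform on $\mathbb R^s$ satisfies $\operatorname{Re}\hat\psi\ge\cos(\pi/3)=1/2$ on $[0,1]^s$. Define
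$$
U(x)=\int_\Delta g(v)e(-K\zeta\cdot v)K^s\psi(K(x-v))\,dv=\int_{K\Delta}g(y/K)\psi(Kx-y)e(-\zeta\cdot y)\,dy .
$$
Lemma 5, applied to the last integral, gives $\|U\|_\infty\le CAW_\Delta(\zeta)$. Since $U$ is supported in $(-1,2)^s$, its periodisation is bounded by $3^s\|U\|_\infty$. The Fourier coefficient of the periodisation at $\eta\in\mathbb Z^s$ is $\hat h(K\zeta+\eta)\hat\psi(\eta/K)$. Apply Parseval's identity and keep the terms with $\eta\in\{0,\dots,K-1\}^s$. ∎

For square-integrable $h$, define the random seminorm
$$
[h]_z=\Big(\sum_{\xi\in\Lambda_z}|\xi|^{-2}\|\hat h(\xi)\|^2\Big)^{1/2}.
$$

**Lemma 7.** *Let $h$ be as in Lemma 6, with $K\le n^{1/s}$, and let $t\ge0$. There is an event $\Omega$, determined by $z$, such that*
$$
\Pr(\Omega^c)\le C2^{-t},\qquad \mathbb E\big([h]_z1_\Omega\big)\le C(1+t)^{s-1}AK^{s/2}\,n^{-1-1/s}.
$$

*Proof.* *Blocks of frequencies.* For each $\zeta\in\mathbb Z^s$, choose a flag attaining $W_\Delta(\zeta)$ and put $m_j=\lfloor\log_2(1+|\Pi_j\zeta|)\rfloor$. Then $0\le m_1\le\dots\le m_s$. A *block* $D$ consists of all $\zeta$ with a given flag and a given multi-index $m$. On such a block, $W_\Delta\le2^{-|m|}$.

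Choose an orthonormal basis whose first $j$ vectors span the range of $\Pi_j$, for each $j$. The $j$th coordinate of any $\zeta\in D$ is then less than $2^{m_j+1}$ in modulus. The disjoint unit cubes centred at the points of $D$ lie in a box with side lengths $2^{m_j+2}+\sqrt s$. Hence $\#D\le C2^{|m|}$.

Let $\xi\in Q_\zeta\cap\Lambda_z$. Then $|\xi-K\zeta|\le\sqrt sK$, and $K\le6|\xi|$ by Lemma 4(2). Therefore
$$
C^{-1}K(1+|\zeta|)\le|\xi|\le\sqrt s\,K(1+|\zeta|).\tag{5}
$$
Put $\ell=\lfloor\log_2(n^{1/s}/(6\sqrt sK))\rfloor$, which may be negative. Then $K2^\ell$ is comparable to $n^{1/s}$. By (5) and Lemma 4(2), only blocks with $b:=m_s-\ell\ge0$ contribute to $[h]_z$. Thus $[h]_z\le\sum_{D:\,b\ge0}Y_D^{1/2}$, where
$$
Y_D=\sum_{\zeta\in D}\ \sum_{\xi\in Q_\zeta\cap\Lambda_z}|\xi|^{-2}\|\hat h(\xi)\|^2 .
$$

*One block.* Lemma 4(1) and a union bound give
$$
\Pr(Y_D>0)\le C2^{|m|}K^sn^{-1}\le C2^{|m|-s\ell}.\tag{6}
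$$
Lemma 4(1), Lemma 6 and (5) give
$$\mathbb EY_D\le Cn^{-1}(K2^{m_s})^{-2}\,\#D\,A^22^{-2|m|}\le CA^2n^{-1}(K2^{m_s})^{-2}2^{-|m|}.$$
By the Cauchy–Schwarz inequality,
$$
\mathbb EY_D^{1/2}\le\big(\Pr(Y_D>0)\,\mathbb EY_D\big)^{1/2}\le\frac{CAK^{s/2}}{nK2^{m_s}}\le CAK^{s/2}n^{-1-1/s}\,2^{-b}.\tag{7}
$$

*Summation.* Call a block with $b\ge0$ *thin* if $m_1<\ell-t-sb$. Let $\Omega$ be the event that $Y_D=0$ for every thin block. Fix $b$, and sum (6) over $m_1<\ell-t-sb$ and over $m_2,\dots,m_{s-1}\le\ell+b$. These sums are geometric, so the total is at most
$$
C\,2^{\ell-t-sb}\,2^{(s-1)(\ell+b)}\,2^{-s\ell}=C2^{-t-b}.
$$
Summing over $b\ge0$ gives $\Pr(\Omega^c)\le C2^{-t}$.

In a block that is not thin, each of $m_1,\dots,m_{s-1}$ lies in $[\ell-t-sb,\ \ell+b]$. For each $b$ there are therefore at most $C(1+t+b)^{s-1}$ such blocks. Summing (7) over these blocks and over $b\ge0$ proves the second bound. ∎

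We can now prove the quadrature bound behind Theorems 1, 4 and 5.

**Theorem 6.** *Let $F:[0,1]^s\to H$ be continuous. Suppose the cube is a union of at most $N$ simplices with disjoint interiors, on each of which $F$ agrees with a map in $\mathcal C^r(\mathbb R^s;H)$ whose partial derivatives of orders $1,\dots,r$ have norm at most $B$. Under Assumption 1, $\|\mathcal E(F)\|$ satisfies the bounds of Theorem 1 with constant $C(s,r)B$.*

*Proof.* *Step 1: passing to the gradient.* The map $F$ is continuous and is $CB$-Lipschitz on each of finitely many convex pieces. It is therefore $CB$-Lipschitz on the cube.

The tent map sends each of the $2^s$ subcubes of side $1/2$ affinely onto the cube. Hence $F\circ\tau$ is piecewise $\mathcal C^r$ on at most $2^sN$ simplices $\Delta$, and almost everywhere
$$
\nabla(F\circ\tau)=\sum_\Delta g_\Delta1_\Delta .
$$
Here $g_\Delta\in\mathcal C^{r-1}(\mathbb R^s;H^{\oplus s})$ has derivatives of orders $0,\dots,r-1$ bounded by $CB$.

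Since $F\circ\tau$ is periodic and Lipschitz, the Fourier coefficient of its gradient at $\xi$ has norm $2\pi|\xi|\,\|\widehat{F\circ\tau}(\xi)\|$. This is where continuity across the simplices is essential. Lemma 4(3) now gives
$$
\mathbb E\big[\|\mathcal E(F)\|\mid z\big]\le\Big[\sum_\Delta g_\Delta1_\Delta\Big]_z+CBn^{-3/2}.\tag{8}
$$

*Step 2: splitting into scales.* Fix $\phi\in\mathcal C_c^\infty(\mathbb R^s)$ with integral one and vanishing moments of orders $1,\dots,r-1$. Put $\phi_j=2^{js}\phi(2^j\cdot)$ and
$$
g_{\Delta,0}=g_\Delta*\phi_0,\qquad g_{\Delta,j}=g_\Delta*(\phi_j-\phi_{j-1})\quad(j\ge1).
$$
The kernel $\phi_j-\phi_{j-1}$ and all its derivatives annihilate polynomials of degree at most $r-1$. Taylor's formula therefore gives, for $|\alpha|\le s^2$,
$$
\|\partial^\alpha g_{\Delta,j}\|_\infty\le CB\,2^{-j(r-1)}2^{j|\alpha|},\qquad\|g_\Delta-g_\Delta*\phi_j\|_\infty\le CB\,2^{-j(r-1)}.\tag{9}
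$$
For $j=0$ or $r=1$, these bounds use only the boundedness of $g_\Delta$.

Let $J=\lfloor\log_2n^{1/s}\rfloor$ and $h_*=\sum_\Delta(g_\Delta-g_\Delta*\phi_J)1_\Delta$. The simplices have disjoint interiors, so $\|h_*\|_{L^2}\le CBn^{-(r-1)/s}$. By Lemma 4(1), Lemma 4(2) and Parseval's identity,
$$
\mathbb E[h_*]_z^2\le Cn^{-1-2/s}\|h_*\|^2_{L^2}\le CB^2n^{-1-2r/s}.\tag{10}
$$

*Step 3: summing the scales.* Put $\beta=r-1-s/2$ and fix $t\ge0$. For $0\le j\le J$, let $t_j=t+j$ if $\beta\ge0$, and $t_j=t+J-j$ if $\beta<0$. By (9), Lemma 7 applies to each $g_{\Delta,j}1_\Delta$ with $K=2^j$, $A=CB2^{-j(r-1)}$ and parameter $t_j$. Let $\Omega_t$ be the intersection of the resulting events. Then $\Pr(\Omega_t^c)\le C_1N2^{-t}$ for some $C_1=C_1(s,r)\ge1$, and
$$
\mathbb E\Big(1_{\Omega_t}\sum_\Delta\sum_{j=0}^J[g_{\Delta,j}1_\Delta]_z\Big)\le CBN\,n^{-1-1/s}\sum_{j=0}^J(1+t_j)^{s-1}2^{-j\beta}.
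$$
The last sum is at most $C(1+t)^{s-1}$ times

- $1$, if $\beta>0$;
- $(\log n)^s$, if $\beta=0$;
- $n^{-\beta/s}$, if $\beta<0$.

In the third case, $n^{-1-1/s-\beta/s}=n^{-1/2-r/s}$. Combine these estimates with (8) and (10), noting that $\gamma\le3/2$. For $\beta\ne0$ we obtain
$$
\mathbb E\big(\|\mathcal E(F)\|1_{\Omega_t}\big)\le CBN(1+t)^{s-1}n^{-\gamma}.\tag{11}
$$
For $\beta=0$, the same bound holds with an extra factor $(\log n)^s$.

To prove (3), take $t=\log_2(2C_1N/\delta)$, so that $\Pr(\Omega_t^c)\le\delta/2$. Then apply Markov's inequality to (11) at level $\delta/2$. To prove (4), take $t=2\log_2n$ and use $\|\mathcal E(F)\|\le CB$ on $\Omega_t^c$, an event of probability at most $C_1Nn^{-2}$. ∎

### B.2 Proof of Theorem 1, Corollary 1 and Proposition 2

*Proof of Theorem 1.* By (1), $\mathrm{MMD}(\mathbb P_\theta,\mathbb P_\theta^n)=\|\mathcal E(F)\|$ with $F=\Phi\circ G_\theta$. This map is continuous and agrees with $\Phi\circ G_\Delta$ on $\Delta$. By Lemma 1 and the chain rule, the derivatives of $\Phi\circ G_\Delta$ of orders $1,\dots,r$ have norm at most $C(s,d,r)\,C_k^{1/2}\max(L,L^r)$. The space $\mathcal H_k$ is separable because $k$ is continuous. Theorem 6 therefore applies. ∎

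*Proof of Corollary 1.* The first claim is the triangle inequality.

For the second, suppose three of the five copies lie within distance $\epsilon$ of $\mathbb P_\theta$. Each of these three has median distance at most $2\epsilon$, and hence so does the selected copy. At least three copies thus lie within $2\epsilon$ of the selected copy, and one of them lies within $\epsilon$ of $\mathbb P_\theta$. So the selected copy has error at most $3\epsilon$.

Put $M=C'N(\log2N)^{s-1}n^{-\gamma}$. For large enough $C'$, the right side of (3) is at most $M\delta^{-6/5}$ for all $\delta\in(0,1)$. For $x>1$, one copy therefore has error above $Mx$ with probability at most $x^{-5/6}$. By independence, the selected copy has error above $3Mx$ with probability at most $\binom53x^{-5/2}$. Integrating this tail bounds the second moment by a constant times $M^2$. ∎

*Proof of Proposition 2.* By Lemma 1, $F=\Phi\circ G_\theta$ has continuous derivatives $\partial^\alpha F$ for $\alpha\in\{0,1\}^s$. In particular, it is Lipschitz. A change of variables gives
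$$\widehat{F\circ\tau}(\xi)=\int_{[0,1]^s} F(u)\prod_{j=1}^s\cos(\pi\xi_ju_j)\,du.$$
Integrate by parts once in each coordinate with $\xi_j\ne0$. The boundary terms vanish, and Bessel's inequality gives $\sum_\xi\rho(\xi)^2\|\widehat{F\circ\tau}(\xi)\|^2<\infty$. The three parts of Lemma 4 then yield
$$\mathbb E\|\mathcal E(F)\|^2=O\big(n^{-1}\cdot n^{-2}(\log n)^{2(s-1)}+n^{-3}\big).\qquad∎$$

### B.3 Proof of Theorem 2

Take a nonconstant $f\in\mathcal H_k$ of norm one, and a point $x_0$ with $\nabla f(x_0)\ne0$. Let $a$ be a small positive multiple of $\nabla f(x_0)$, chosen so that $|a|\le L$ and
$$
\varphi(t):=f(x_0+ta)-f(x_0)\quad\text{satisfies}\quad\varphi'\ge c_1>0\text{ on }[0,1].\tag{12}
$$
Put $q=\lceil(17n)^{1/s}\rceil$. Divide the cube into $q^s$ cells of side $1/q$, with centres $o_j$. We prove the lower bounds $n^{-1-1/s}$ and $n^{-1/2-r/s}$ separately.

*The bound $n^{-1-1/s}$.* Let $G_0\equiv x_0$ and $G_j=x_0+g_ja$, where
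$$g_j(u)=\Big(\frac1{2q}-\|u-o_j\|_1\Big)_+ .$$
Since $|t|=t_++(-t)_+$, each of these maps is a ReLU network with $2s+1$ hidden units. Each is affine on the regions cut out by $s+2^s$ hyperplanes. Triangulating these regions shows that the maps lie in $\mathcal G(r,N_s,L)$ for a suitable $N_s$.

Let $\mathbb P_j$ be the model generated by $G_j$. Testing with $f$ gives
$$
\mathrm{MMD}(\mathbb P_0,\mathbb P_j)\ge c_1\int g_j=:2\epsilon,
$$
and $\epsilon$ is a positive constant times $q^{-s-1}$.

Fix the internal randomness of the algorithm and run it on $G_0$. Its queries meet the interiors of at most $n$ cells. For every other cell $j$, and so for at least $16/17$ of the cells, the run on $G_j$ is identical.

If the error on $G_0$ is at least $\epsilon$ with probability at least $1/4$, we are done. Otherwise the triangle inequality shows that the probability of an error at least $\epsilon$ on $G_j$, averaged over $j$, is at least $\frac34\cdot\frac{16}{17}>\frac14$. Some $G_j$ then has the required property.

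*The bound $n^{-1/2-r/s}$.* Fix a nonzero smooth $\chi\ge0$, supported in $(-\frac12,\frac12)^s$, whose derivatives of orders $0,\dots,r$ are bounded by one. For independent fair bits $\eta_j\in\{0,1\}$, put
$$
G_\eta(u)=x_0+a\sum_j\eta_j\,q^{-r}\chi(q(u-o_j)).
$$
Then $G_\eta\in\mathcal G(r,N_s,L)$. Its model satisfies $\int f\,d\mathbb P_\eta=f(x_0)+b\sum_j\eta_j$, where $b\ge c_1q^{-r-s}\int\chi$ by (12).

Reveal to the algorithm the bit of each cell it queries. Given these bits and the internal randomness, $n'\ge16n$ bits remain independent and fair. Their sum takes each value with probability at most $1/\sqrt{n'}$. It therefore lies in any given interval of length $\sqrt{n'}/4$ with probability at most $\frac14+1/\sqrt{n'}\le\frac12$. Hence, with probability at least $1/2$,
$$
\mathrm{MMD}(\mathbb P_\eta,\hat{\mathbb P})\ge\Big|\int f\,d(\mathbb P_\eta-\hat{\mathbb P})\Big|\ge \frac{b\sqrt{n'}}8\ge \frac{b\sqrt n}2 .
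$$
The right side is at least a positive constant times $n^{-1/2-r/s}$. By averaging, some fixed $\eta$ has the same property. ∎

### B.4 Proof of Theorem 3

Take $f,x_0,a$ and $\varphi$ as in (12), and put
$$G_\theta(u)=x_0+\operatorname{dist}(\mathbf 1\cdot u,\mathbb Z)\,a.$$
On $[0,s]$, the function $\operatorname{dist}(t,\mathbb Z)$ is a linear combination of $(t-l/2)_+$ for $l=0,\dots,2s-1$. So $G_\theta$ is a network of the stated size.

Let $R$ be an odd prime. Choose a prime $p\in[R^{s-1},2R^{s-1}]$ and put $n=pR$, so that $R^s\le n\le2R^s$. Independently, draw $z$ uniformly from $\{z\in\mathbb F_p^s:\mathbf 1\cdot z=0\}$ and $y$ uniformly from $\{y\in\mathbb F_R^s:\mathbf 1\cdot y=1\}$. For a shift $\sigma$, consider the points
$$
u_{ij}=\frac{iz}p+\frac{jy}R+\sigma\pmod 1,\qquad 0\le i<p,\quad0\le j<R.
$$

*The star discrepancy.* The exponential average in Lemma 2 has modulus one if $\xi\cdot z\equiv0\pmod p$ and $\xi\cdot y\equiv0\pmod R$. It vanishes otherwise. Let $\Sigma$ be the sum over $\xi$ in that lemma, which does not depend on $\sigma$.

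Split the nonzero frequencies into the multiples of $\mathbf 1$ and the two sets
$$
X_1=(\mathbb Z\mathbf 1+p\mathbb Z^s)\setminus\mathbb Z\mathbf 1,\qquad X_2=\mathbb Z^s\setminus(\mathbb Z\mathbf 1+p\mathbb Z^s).
$$
A frequency $t\mathbf 1$ contributes only if $R$ divides $t$. These frequencies contribute at most $CR^{-s}$ in total.

For $l=1,2$, let $V_l$ be the sum of $1/\rho(\xi)$ over $\xi\in X_l$ with $\|\xi\|_\infty\le n$. On $X_2$, the congruence modulo $p$ holds with probability $1/p$. The congruence modulo $R$ holds with probability at most $1/R$, unless $\xi=R\xi'$ with $\xi'\in\mathbb Z^s$. In that case $\xi'$ lies in the same set $X_l$ as $\xi$, and $\rho(\xi)\ge R\rho(\xi')$. Hence
$$
\mathbb E\Sigma\le CR^{-s}+\frac{2V_1}R+\frac{2V_2}{pR}.
$$

Clearly $V_2\le C(\log n)^s$. To bound $V_1$, write $\xi=t\mathbf 1+p\eta$ with $|t|<p/2$ and $0<\|\eta\|_\infty\le n$. Then $|\xi_j|\ge p|\eta_j|/2$ for all $j$. There are two cases.

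- If $\eta$ has exactly one nonzero coordinate, then $1/\rho(\xi)\le 2\max(1,|t|)^{-(s-1)}/(p\rho(\eta))$. This is summable over $t$ because $s\ge3$.
- If $\eta$ has at least two nonzero coordinates, then $1/\rho(\xi)\le C/(p^2\rho(\eta))$, and there are $p$ values of $t$.

Thus $V_1\le C(\log n)^s/p$, and $\mathbb E\Sigma\le Cn^{-1}(\log n)^s$. Fix $z$ and $y$ for which $\Sigma$ obeys this bound. Lemma 2 then gives the required star discrepancy for every $\sigma$.

*The error.* Put $\vartheta(t)=\varphi(\operatorname{dist}(t,\mathbb Z))$. We have $\mathbf 1\cdot u_{ij}\equiv j/R+t\pmod1$, where $t=\mathbf 1\cdot\sigma$. Therefore
$$
\int f\,d(\mathbb P^n_\theta-\mathbb P_\theta)=\frac1R\sum_{j=0}^{R-1}\vartheta(t+j/R)-\int_0^1\vartheta .
$$
As a function of $t$, the right side has $R$th Fourier coefficient $\hat\vartheta(R)$. Its absolute value is therefore at least $|\hat\vartheta(R)|$ on average over the shift, and so also for some shift.

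Recall that $R$ is odd and $\varphi\in\mathcal C^2$. Two integrations by parts and the Riemann–Lebesgue lemma give
$$
\hat\vartheta(R)=2\int_0^{1/2}\varphi(t)\cos(2\pi Rt)\,dt=-\frac{\varphi'(0)+\varphi'(1/2)+o(1)}{2\pi^2R^2}.
$$
By (12) and $R\le n^{1/s}$, the MMD is at least $c_0n^{-2/s}$ for all large $R$. ∎

### B.5 Proof of Theorem 4

Fix an integer $l>d/2+r$. The Sobolev space $W^{l,2}(\mathbb R^d)$ has a translation-invariant reproducing kernel $k_l$, whose spectral density is comparable to $(1+|\omega|^2)^{-l}$. Since $2l-2r>d$, this kernel satisfies Assumption 3.

Let $h^\nu$ be as in Lemma 3. Let $\nu_x$ be the probability measure whose density with respect to $\nu$ is proportional to $\exp((h(y)-c(x,y))/\lambda)$. Then $\partial_jh^\nu(x)=\int\partial_{x_j}c\,d\nu_x$. For smooth $g(x,y)$ we also have
$$
\partial_{x_j}\int g\,d\nu_x=\int\partial_{x_j}g\,d\nu_x-\lambda^{-1}\operatorname{Cov}_{\nu_x}(g,\partial_{x_j}c).
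$$
By induction, each derivative of $h^\nu$ of positive order is a polynomial in $\nu_x$-averages of products of derivatives of $c$. These derivatives are therefore bounded, uniformly in $h$ and $\nu$, on a fixed open ball containing $\mathcal X$.

Subtract from $h^\nu$ its value at the centre of the ball. Then multiply by a fixed smooth cutoff that is supported in the ball and equals one on $\mathcal X$. The resulting function has uniformly bounded $W^{l,2}$ norm. Lemma 3 now gives, for all $\mu,\mu',\nu\in\mathcal P(\mathcal X)$,
$$
|\bar W_\lambda(\mu,\nu)-\bar W_\lambda(\mu',\nu)|\le\sup_h\Big|\int h^\nu\,d(\mu-\mu')\Big|\le C\,\mathrm{MMD}_{k_l}(\mu,\mu').
$$
By symmetry, the same bound holds in the second argument. Changing one argument at a time yields
$$|S_\lambda(\mu,\mathbb Q)-S_\lambda(\mu',\mathbb Q)|\le2C\,\mathrm{MMD}_{k_l}(\mu,\mu').$$
Take $\mu=\mathbb P_\theta$ and $\mu'=\mathbb P^n_\theta$, and apply Theorem 1 with the kernel $k_l$. ∎

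### B.6 Proof of Theorem 5

Let $p$ be the standard Gaussian density on $\mathbb R^s$. Define $F:[0,1]^s\to\mathbb R\oplus\mathcal H_k$ by
$$
F(u)=(2T)^s\,p(y)\,\big(1,\Phi(G_\theta(y))\big),\qquad y=T(2u-\mathbf 1).
$$
The polyhedra cut $[-T,T]^s$ into polytopes whose numbers of facets are bounded independently of $T$. They can thus be triangulated with a number of simplices that is bounded independently of $T$.

Gaussian decay dominates the polynomial growth of the derivatives of each piece. Hence $F$ satisfies the hypotheses of Theorem 6 with $B=O(T^{s+r})$.

Let $\mu=\int\Phi\,d\mathbb P_\theta$. Since $\|\Phi\|\le C_k^{1/2}$, the integral of $F$ differs from $(1,\mu)$ by $O(\exp(-T^2/2))=O(n^{-2})$. Write $(a,b)=\frac1n\sum_iF(u_i)$. Theorem 6 gives
$$
\mathbb E\big(|a-1|+\|b-\mu\|\big)=O\big(n^{-\gamma}(\log n)^{s-1+(s+r)/2}\big).
$$
The weighted measure has kernel embedding $b/a$, which has norm at most $C_k^{1/2}$. Its MMD from $\mathbb P_\theta$ is therefore
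$$
\|b/a-\mu\|\le\|b/a-b\|+\|b-\mu\|\le C_k^{1/2}|a-1|+\|b-\mu\|.
$$
Taking expectations completes the proof. ∎
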